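\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Supermodularity for Leader Selection under Link Noise in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a leader-follower multi-agent system, noisy links keep the followers from settling at their desired states. Clark, Bushnell, and Poovendran proved that the steady-state mean-square error is a nonincreasing supermodular function of the leader set, for connected undirected networks with independent link noises and inverse-variance link weights. We give a short proof under the same assumptions. The error of each agent is the maximum of one fixed quadratic function over the vectors that vanish on the leaders. Given maximizers for two leader sets, we sort their absolute values at each agent. This yields admissible vectors for the union and the intersection without lowering the total value. The sorting device is classical in potential theory. Here it removes the need for random walks, infinite series, derivatives, and sign properties of matrix inverses. The commute time form of the theorem then follows from a first-step calculation.
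\end{abstract}

\section{Introduction}
\label{sec:intro}

Vehicle formations and sensor networks are often steered through a few leader agents, while the other agents follow by comparing their states with those of their neighbors. When these comparisons are noisy, the followers fluctuate around their desired states, by an amount that depends on where the leaders are placed.

Clark, Bushnell, and Poovendran~\cite{CBP} identified the structure that allows this placement to be optimized greedily. Consider a connected undirected network with independent link noises and inverse-variance weights. Their main result~\cite[Theorem 3 and Corollary 1]{CBP} is that the steady-state error, and the commute time of a random walk between an agent and the leaders, are nonincreasing supermodular functions of the leader set. They relate the error to the commute time through harmonic functions and escape probabilities, and then compare sample paths of the walk. The simplest proof for the error that we know of instead expands a matrix inverse as an infinite sum over closed walks~\cite{FG,Colbrook}.

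In this paper, we show that the theorem rests on an inequality between four real numbers. Our contributions are as follows:
\begin{itemize}
\item We prove that the error of each agent, and hence the total error, is nonincreasing and supermodular. The proof has two steps: completing a square, and sorting two numbers at each agent.
\item We recover the commute time statement, including the constant of proportionality, by subtracting two systems of first-step equations. Neither proof relies on a result of~\cite{CBP}.
\end{itemize}
We also include the known guarantee for greedy selection, with an example showing that the slightly stronger constant stated in~\cite{CBP} can fail.

Section~\ref{sec:related} compares our argument with earlier ones and identifies the ideas it borrows. Section~\ref{sec:prelim} fixes the model and definitions. Section~\ref{sec:static} contains the proofs, and Section~\ref{sec:conclusion} concludes.

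\section{Related Work}
\label{sec:related}

The error studied here is half the trace of the inverse of a principal submatrix of the Laplacian~\cite{BH}. Leader selection for this objective was treated through effective resistance in~\cite{CP} and through commute times in~\cite{CBP}. In~\cite{CABP}, supermodularity of the commute time was derived from a general statement about stopping times, proved by considering the possible orders in which those times occur. That route is short when only the commute time is of interest, and we give a condensed version in Appendix~\ref{app:alternate}. To reach the error, it also needs the commute time identity, which our proof for the error avoids.

Friedland and Gaubert~\cite[Theorem 3]{FG} proved supermodularity of inverse traces for M-matrices, and a concise account of the symmetric case appears in~\cite[Theorem 3.1]{Colbrook}. This proof bounds a spectral radius, expands the inverse in a Neumann series, expands each term over closed walks, checks each walk, and passes to the limit. In our proof, completing a square takes the place of the spectral bound, both expansions, and the limit.

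Other proofs differentiate the inverse along a continuous family of matrices and use the nonnegativity of its entries~\cite[Section 5]{LPSYZ},~\cite[Section 3.1]{JST}. Some of the matrix results go beyond the theorem of~\cite{CBP}, covering nonsymmetric matrices~\cite{FG} or off-diagonal entries~\cite{LPSYZ,AG}. We do not address those extensions.

The closest earlier proof is that of Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS}. They write the error as a minimum over unit flows and exchange one pair of flows for another. The existence of the new pair requires linear programming duality and a case analysis of cuts. We work with potentials instead of flows, so that the exchange is given by a formula.

The devices we use are not new. Lemma~\ref{lem:max} is a form of Dirichlet's principle. Replacing two functions by their minimum and maximum is the standard way to prove Choquet's strong subadditivity of capacity~\cite{Choquet,FOT}. It also underlies Topkis's theorem that partial minimization over a lattice preserves submodularity~\cite{Topkis}, which was applied to Markov random fields with indicator variables in~\cite{HGP}. Lemma~\ref{lem:commute} adapts the argument of Chandra et al.~\cite{CRRST} from a target node to a target set. Our contribution is the observation that these devices give a complete proof of the leader selection theorem in a few lines.

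\section{Preliminaries and Background}
\label{sec:prelim}

\noindent This section recalls the model of~\cite{CBP}, its error metric, and the notion of supermodularity.

\subsection{System Model}

Let $G=(V,E)$ be a connected undirected graph on $n\geq 2$ agents, and let $N(i)$ be the set of neighbors of agent $i$. Each link has a noise intensity $\nu_{ij}=\nu_{ji}>0$, and we put $D_i=\sum_{j\in N(i)}\nu_{ij}^{-1}$. The desired state is $\mathbf{x}^{\ast}$, with offsets $r_{ij}=x_i^{\ast}-x_j^{\ast}$. The agents of a nonempty leader set $S$ are held at their desired states, and each follower $i\notin S$ obeys
\begin{equation}
\label{eq:dynamics}
\dot{x}_i=-D_i^{-1}\sum_{j\in N(i)}\nu_{ij}^{-1}\left(x_i-x_j-r_{ij}+\epsilon_{ij}\right).
\end{equation}
Here the $\epsilon_{ij}$, one for each ordered pair of neighbors, are independent zero-mean white noises of intensity $\nu_{ij}$.

The weighted Laplacian $L$ has entries $L_{ii}=D_i$, $L_{ij}=-\nu_{ij}^{-1}$ for $j\in N(i)$, and zero elsewhere. Its rows and columns sum to zero, and
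\begin{equation}
\label{eq:energy}
\mathbf{y}^{T}L\mathbf{y}=\sum_{\{i,j\}\in E}\nu_{ij}^{-1}(y_i-y_j)^2 .
\end{equation}
We write $\mathbf{y}_f$ and $L_{ff}$ for the restrictions of $\mathbf{y}$ and $L$ to the followers. Since $G$ is connected, (\ref{eq:energy}) vanishes only for constant vectors. A constant vector that vanishes on $S$ is zero, so $L_{ff}$ is positive definite.

\subsection{System Error}

\begin{definition}
The error of agent $u$ is $R(S,u)=\lim_{t\to\infty}\mathbf{E}\left[(x_u(t)-x_u^{\ast})^2\right]$, and the system error is $R(S)=\sum_{u\in V}R(S,u)$.
\end{definition}

As shown in~\cite{BH}, and rederived in Appendix~\ref{app:error},
\begin{equation}
\label{eq:error}
R(S,u)=\tfrac12 (L_{ff}^{-1})_{uu}\quad\text{for } u\notin S,
\qquad R(S,u)=0\quad\text{for } u\in S .
\end{equation}

\subsection{Supermodular Functions}

\begin{definition}
A real function $F$ on the nonempty subsets of $V$ is \emph{nonincreasing} if $F(S)\geq F(T)$ whenever $S\subseteq T$. It is \emph{supermodular} if, whenever $A\cap B\neq\emptyset$,
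\begin{equation}
\label{eq:super}
F(A)+F(B)\leq F(A\cup B)+F(A\cap B).
\end{equation}
\end{definition}

For $S\subseteq T$ and $v\notin T$, the choice $A=S\cup\{v\}$, $B=T$ gives the form used in~\cite{CBP}:
\begin{equation}
\label{eq:returns}
F(S)-F(S\cup\{v\})\geq F(T)-F(T\cup\{v\}).
\end{equation}
Nothing is lost by omitting the empty set. With no leaders, the error and the commute time are infinite, and (\ref{eq:super}) holds trivially for disjoint sets when $F(\emptyset)=+\infty$.

\section{Leader Selection in Static Networks}
\label{sec:static}

\noindent We first prove that the error is supermodular, then transfer the result to the commute time, and finally apply it to greedy selection.

\subsection{Supermodularity of the Error}

Fix an agent $u$ and define, for $\mathbf{y}\in\mathbb{R}^n$,
\[
\Phi(\mathbf{y})=y_u-\tfrac12\,\mathbf{y}^{T}L\mathbf{y}.
\]
This function does not depend on the leader set.

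\begin{lemma}
\label{lem:max}
For every nonempty $S\subseteq V$,
\[
R(S,u)=\max\{\Phi(\mathbf{y}) : y_i=0 \text{ for all } i\in S\}.
\]
\end{lemma}

\begin{proof}
If $u\in S$, both sides are zero. Otherwise, let $\mathbf{g}$ be column $u$ of $L_{ff}^{-1}$. For $\mathbf{y}$ vanishing on $S$, completing the square gives
\[
\Phi(\mathbf{y})=\tfrac12 g_u-\tfrac12(\mathbf{y}_f-\mathbf{g})^{T}L_{ff}(\mathbf{y}_f-\mathbf{g}),
\]
whose maximum is $\frac12 g_u=R(S,u)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $G$ be connected and undirected, with dynamics (\ref{eq:dynamics}). For every agent $u$, the error $R(S,u)$ is a nonincreasing supermodular function of the nonempty leader set $S$. So is the system error $R(S)$.
\end{theorem}

\begin{proof}
Enlarging $S$ adds constraints in Lemma~\ref{lem:max}, so $R(S,u)$ is nonincreasing.

Suppose $A\cap B\neq\emptyset$, and let $\mathbf{y}$ and $\mathbf{z}$ be the maximizers for $A$ and $B$. Put
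\[
p_i=\min\{|y_i|,|z_i|\},\qquad q_i=\max\{|y_i|,|z_i|\}.
\]
Then $\mathbf{p}$ vanishes on $A\cup B$, $\mathbf{q}$ vanishes on $A\cap B$, and $p_u+q_u\geq y_u+z_u$. Moreover, on every link,
\begin{equation}
\label{eq:fold}
(p_i-p_j)^2+(q_i-q_j)^2\leq (y_i-y_j)^2+(z_i-z_j)^2 .
\end{equation}
Indeed, after expansion the squared terms on the two sides agree. For the cross terms, $p_ip_j+q_iq_j$ exceeds $|y_iy_j|+|z_iz_j|$ by either $0$ or $(q_i-p_i)(q_j-p_j)\geq 0$. Inserting (\ref{eq:fold}) into (\ref{eq:energy}) and applying Lemma~\ref{lem:max},
\[
R(A,u)+R(B,u)=\Phi(\mathbf{y})+\Phi(\mathbf{z})\leq\Phi(\mathbf{p})+\Phi(\mathbf{q})\leq R(A\cup B,u)+R(A\cap B,u).
\]
Summing over $u\in V$ gives both properties for $R(S)$.
\end{proof}

The proof can be pictured by drawing agent $i$ at the point $(y_i,z_i)$ of a sheet of paper, so that $A$ lies on one axis and $B$ on the other. Fold the sheet along both axes and then along the diagonal. Now $A\cup B$ lies on a single axis, $A\cap B$ is still at the origin, and no two agents have moved farther apart.

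\subsection{Supermodularity of the Commute Time}

Consider the random walk that steps from $i$ to $j\in N(i)$ with probability $\nu_{ij}^{-1}/D_i$. The commute time $\kappa(S,u)$ is the expected number of steps it needs, starting at $u$, to visit $S$ and then be at $u$ again. In particular, $\kappa(S,u)=0$ for $u\in S$.

\begin{lemma}
\label{lem:commute}
Let $\Delta=\sum_{i\in V}D_i$. For every nonempty $S$ and every $u$, $\kappa(S,u)=2\Delta R(S,u)$.
\end{lemma}

\begin{proof}
We may assume $u\notin S$. For the walk started at $i$, let $m_i$ be the expected time to reach $u$, and let $h_i$ be the expected time to reach $S$ and then $u$. Both are finite because $G$ is finite and connected. The vector $\mathbf{h}-\mathbf{m}$ vanishes on $S$, and its entry at $u$ is $\kappa(S,u)$ since $m_u=0$.

For $i\notin S$, conditioning on the first step gives $h_i=1+D_i^{-1}\sum_{j\in N(i)}\nu_{ij}^{-1}h_j$, that is, $(L\mathbf{h})_i=D_i$. Likewise $(L\mathbf{m})_i=D_i$ for $i\neq u$. The entries of $L\mathbf{m}$ sum to zero, so $(L\mathbf{m})_u=D_u-\Delta$. Subtracting, we obtain $L_{ff}(\mathbf{h}-\mathbf{m})_f=\Delta\mathbf{e}_u$, where $\mathbf{e}_u$ is the unit vector at $u$. Hence $\kappa(S,u)=\Delta(L_{ff}^{-1})_{uu}$.
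\end{proof}

\begin{corollary}
\label{cor:commute}
If $G$ is connected and undirected, then for every $u$ the commute time $\kappa(S,u)$ is a nonincreasing supermodular function of the nonempty set $S$.
\end{corollary}

\begin{proof}
The factor $2\Delta$ is positive and independent of $S$, so Theorem~\ref{thm:main} applies.
\end{proof}

This completes the proof of Theorems 2 and 3 and Corollary 1 of~\cite{CBP}.

\subsection{Choosing up to $k$ Leaders}

The following consequence is the argument of~\cite{NWF}, in the form given in~\cite[Theorem 6.1]{LPSYZ}. Let $S_1$ be a singleton of least system error, and let $S_{i+1}$ be obtained from $S_i$ by adding an agent that lowers $R$ the most.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $2\leq k\leq n$ and let $R^{\ast}$ be the least system error attainable with at most $k$ leaders. Then
\[
R(S_k)-R^{\ast}\leq\left(1-\tfrac1k\right)^{k-1}\left(R(S_1)-R^{\ast}\right).
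\]
\end{corollary}

\begin{proof}
Let $T$ be an optimal set and $1\leq i<k$. Add the elements of $T$ to $S_i$ one at a time. By (\ref{eq:returns}), each lowers $R$ by at most $R(S_i)-R(S_{i+1})$. Therefore
\[
R(S_i)-R^{\ast}\leq R(S_i)-R(S_i\cup T)\leq k\left(R(S_i)-R(S_{i+1})\right).
\]
This says $R(S_{i+1})-R^{\ast}\leq(1-\frac1k)(R(S_i)-R^{\ast})$, and the claim follows by iteration.
\end{proof}

The factor $(1-\frac1k)^{k-1}$ tends to $1/e$. Theorem 4 of~\cite{CBP} states the bound $R(S_k)\leq(1-(1-\frac1k)^k)R^{\ast}+R_{max}/e$, where $R_{max}=\max_i R(\{i\})$. We do not reprove that bound, because it can fail for $k=2$.

To see this, take the path $1,\ldots,9$ with $\nu_{45}=\nu_{56}=1$, and let the other six intensities tend to zero. The quantity $2R(S,u)$ is the effective resistance between $u$ and $S$ when the links have resistances $\nu_{ij}$. Thus $2R(\{5\})\to8$, while $2R(\{i\})\to9$ for $i\neq5$. Greedy selection starts with agent $5$ and ends with $2R(S_2)\to4$. However, $2R(\{4,6\})\to\frac12$, and $\frac34\cdot\frac12+\frac9e<4$.

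\section{Conclusions}
\label{sec:conclusion}

\noindent We gave a short proof that the error due to link noise is nonincreasing and supermodular in the leader set, for the connected undirected networks of~\cite{CBP}. Once the error is written as a maximum, the leaders enter only through the constraints. Monotonicity is then immediate, and supermodularity reduces to the four-number inequality (\ref{eq:fold}). The commute time statement and a guarantee for greedy selection follow as corollaries.

\appendices

\section{Derivation of the Error Formula}
\label{app:error}

For completeness, we derive (\ref{eq:error}), following~\cite{BH,CBP}. Let $D_f$ be the diagonal matrix with entries $D_i$, $i\notin S$, and put $M=D_f^{-1}L_{ff}$. By (\ref{eq:dynamics}), the deviation $\boldsymbol{\xi}=\mathbf{x}_f-\mathbf{x}_f^{\ast}$ satisfies $\dot{\boldsymbol{\xi}}=-M\boldsymbol{\xi}+\mathbf{w}$. The entries of $\mathbf{w}$ are independent white noises, and $w_i$ has intensity $D_i^{-2}\sum_{j\in N(i)}\nu_{ij}^{-1}=D_i^{-1}$.

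The matrix $M$ is similar to the positive definite matrix $D_f^{-1/2}L_{ff}D_f^{-1/2}$, so the system is stable. The mean of $\boldsymbol{\xi}$ therefore tends to zero, and its covariance tends to the unique solution $X$ of the Lyapunov equation $MX+XM^{T}=D_f^{-1}$. Substitution shows that $X=\frac12L_{ff}^{-1}$, which gives (\ref{eq:error}).

\section{Alternate Proof of Corollary~\ref{cor:commute}}
\label{app:alternate}

The commute time can also be treated on its own. The idea of using stopping times is due to~\cite{CABP}. Comparing just two of them makes it unnecessary to consider their possible orders.

\begin{proof}
Run one walk from $u$, and let $T_S$ be the first time $t\geq0$ at which it is at $u$ and has visited $S$, so that $\kappa(S,u)=\mathbf{E}[T_S]$. On every sample path, $T_{A\cup B}=\min\{T_A,T_B\}$. In particular $T_S$ is nonincreasing in $S$, so $T_{A\cap B}\geq\max\{T_A,T_B\}$. Adding the two relations gives $T_{A\cup B}+T_{A\cap B}\geq T_A+T_B$. Both properties follow by taking expectations.
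\end{proof}

\end{document}
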